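# Approximation Thresholds for K-Adaptability in Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic K-adaptability, one prepares $k$ solutions of a combinatorial problem and uses the best of them once one of finitely many cost scenarios is revealed. We ask how well the optimal choice can be approximated for arbitrary scenario lists. No constant ordinary ratio is possible even for $k=2$, unless P = NP, so we use the differential ratio, which compares savings over the worst solution. If the feasible polytope is given by $m$ inequalities and has Minkowski asymmetry $s$, a randomized polynomial-time algorithm attains the ratio $O(\sqrt{ks(1+\log m/\log k)})$. For powers of an arbitrary fixed feasible set and every fixed $k\ge2$, we determine exactly the threshold for algorithms that may return any constant number of solutions. For algorithms returning $k$ solutions, we determine the threshold up to a factor $1+o(1)$ as $k\to\infty$. The latter result extends to non-separable problems: the threshold is asymptotically $\sqrt{(q-1)k}$ for shortest paths in acyclic graphs of fixed width $q$, and $\sqrt{\Delta k}$ for bipartite matchings of fixed maximum degree $\Delta$. The lower bounds on these thresholds assume NP ≠ RP and use the Unique Games Conjecture, a proof of which has recently been released.

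## 1 Introduction

We start from an underlying problem

$$\min\ \xi^\top x\quad\text{s.t. } x\in X\subseteq\{0,1\}^n \tag{P}$$

whose cost vector is drawn from a finite list of scenarios. A decision maker prepares $k$ solutions in advance and implements the cheapest one after observing the costs. If $\xi_1,\dots,\xi_l\in\mathbb Q^n$ are the scenarios multiplied by their probabilities, the task is

$$\min\ f(x_1,\dots,x_k):=\sum_{j=1}^l\min_b\ \xi_j^\top x_b\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mEm}$$

Buchheim and Pruente [7] introduced this Min-E-Min Problem as a stochastic counterpart of robust K-adaptability [3,6]. They proved NP-hardness for $X=\{0,1\}^n$ and every fixed $k\ge2$. They also excluded constant approximation ratios for $k\ge3$, leaving the case $k=2$ open. Their algorithms are either exponential in the worst case or heuristic; see [17] for further exact methods. The same objective appears in the segmentation problems of Kleinberg et al. [15], who approximate certain dense instances. It also appears in the work of Drygala et al. [8] on matroids with independent Bernoulli values.

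This leaves a basic question: how much of the benefit of $k$ solutions can be obtained in polynomial time when nothing is assumed about the scenarios, and how does the answer depend on $X$?

We will see that the ordinary approximation ratio cannot express the answer, even for $k=2$. We therefore use the *differential ratio* [26]. Let $\mathrm{opt}_k$ and $W$ be the best and the worst objective value of (mEm). An algorithm has ratio $r$ if it saves at least $(W-\mathrm{opt}_k)/r$ relative to $W$. We call an instance *centered* if all feasible solutions have the same expected cost, as in the Maximum Cut reduction of [7]. In this case $W=\mathrm{opt}_1$, and $1/r$ is the fraction of the value of adaptability that the algorithm secures.

Some special cases are related to known problems. For $k=2$, centered instances are bilinear maximization problems of the kind studied in [1,5,20]. If also $X=\{0,1\}^n$, one obtains the Grothendieck problem [1,24]. For $X=\{0,1\}^n$ and larger $k$, a ratio of order $\sqrt k$ can be extracted from results on XOR games with limited communication [22,25]. Raghavendra's theory [23] identifies optimal relaxations for constraint satisfaction problems, but does not give their ratios explicitly. We are not aware of earlier results that determine the dependence on both $k$ and the feasible set.

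**Contribution** We give a single algorithm for all problems with an explicit linear description. It solves two semidefinite programs, partitions the scenarios at random, and solves (P) once for each part. We also give a reduction showing that its guarantee is asymptotically optimal for several classes of problems.

Let $\tau_k$ be the threshold for algorithms returning $k$ solutions. Let $\tau_k^*$ be the threshold when any constant number of solutions may be returned, still compared with $\mathrm{opt}_k$. Our results are as follows.

| Underlying problem | Result |
|---|---|
| $\operatorname{conv}(X)$ given by $m$ inequalities, asymmetry $s$ | ratio $O(\sqrt{ks(1+\log m/\log k)})$ |
| $X=Y^N$ for any fixed block $Y$ | $\tau_k^*=\alpha_k(Y)$ for all $k\ge2$, and $\tau_k\sim\lambda(Y)\sqrt k$ |
| Shortest paths, acyclic graphs of fixed width $q\ge2$ | $\tau_k\sim\sqrt{(q-1)k}$ |
| Matchings, bipartite graphs of fixed maximum degree $\Delta$ | $\tau_k\sim\sqrt{\Delta k}$ |

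Here $\sim$ refers to $k\to\infty$. The lower bounds assume NP ≠ RP and the Unique Games Conjecture [11,21]. The numbers $\alpha_k(Y)$ and $\lambda(Y)$ are given by explicit formulas, and $\lambda(Y)=\sqrt s$ whenever all normalized facet slacks of $Y$ are binary. Bertsimas et al. [4] related the power of finite adaptability to the symmetry of the uncertainty set. Our results relate its approximability to the symmetry of the feasible set.

**Outline** Section 2 introduces the geometric parameters. Section 3 contains the hardness results and Section 4 the algorithm. In Section 5, we combine them for specific underlying problems. Open questions are discussed in Section 6.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $t^\pm=\max\{\pm t,0\}$, and $\mu=\sum_j\xi_j$. Since solutions may be repeated, $W=\max_{x\in X}\mu^\top x$. Throughout, $k\ge2$ and $|X|\ge2$.

**Definition 1** A randomized polynomial-time algorithm has *ratio $r$ with $K$ solutions* if on every instance it returns $x_1,\dots,x_K\in X$ such that

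$$W-\mathbb E f(x_1,\dots,x_K)\ \ge\ (W-\mathrm{opt}_k)/r .$$

For a class of feasible sets and fixed $k$, we let $\tau_k$ be the infimum of the attainable ratios for $K=k$, and $\tau_k^*$ the infimum over all constant $K$.

Let $P=\operatorname{conv}(X)$. As in [7], a partition $I_1,\dots,I_K$ of the scenarios *induces* solutions $x_b\in\arg\min_{x\in X}\sum_{j\in I_b}\xi_j^\top x$. For arbitrary points $x_1',\dots,x_K'\in P$, they satisfy

$$f(x_1,\dots,x_K)\le\sum_b\sum_{j\in I_b}\xi_j^\top x_b'. \tag{1}$$

We describe $P$ by rational affine *slack functions*, normalized as follows:

$$P=\{x\in\operatorname{aff}P\mid\sigma_i(x)\ge0\text{ for }i\in[m]\},\qquad\max_{x\in P}\sigma_i(x)=1 .$$

The *Minkowski asymmetry* $s$ of $P$ is defined by

$$\frac1{s+1}=\max_{c\in P}\ \min_i\ \sigma_i(c),$$

and $c$ will always denote a maximizer. Equivalently, $s$ is the least number with $-(P-c)\subseteq s(P-c)$ for some $c\in P$ [2]. Comparing diameters gives $s\ge1$, and averaging maximizers of the $\sigma_i$ gives $s+1\le m$.

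For $x\in P$, put $x^\circ=\frac{s-1}{2s}x+\frac{s+1}{2s}c\in P$. The inequality of arithmetic and geometric means yields

$$\sqrt{\sigma_i(x)(1-\sigma_i(x))}\ \le\ \frac{s\,\sigma_i(x)+1-\sigma_i(x)}{2\sqrt s}\ \le\ \sqrt s\,\sigma_i(x^\circ). \tag{2}$$

We next define the parameters for separable feasible sets.

**Definition 2** Let $Y\subseteq\{0,1\}^d$ with $|Y|\ge2$, and let $\sigma_1,\dots,\sigma_m$ be the slack functions of the facets of $\operatorname{conv}(Y)$. Put

$$\Omega=\Big\{\omega\in\mathbb R^m_{\ge0}\ \Big|\ \sum_i\omega_i\sigma_i(y)\le1\text{ for all }y\in Y\Big\}.$$

For a random tuple $z=(z_1,\dots,z_k)\in Y^k$ with distribution $\nu$ and average $\bar z=\frac1k\sum_bz_b$, let

$$p_i(\nu)=\mathbb E\,\sigma_i(\bar z),\qquad t_i(\nu)=\Big(\frac{k-1}k\,\mathbb E\sum_{b=1}^k\big(\sigma_i(z_b)-\sigma_i(\bar z)\big)^2\Big)^{1/2}.$$

With $A(\nu,\omega)=1+\sum_i\omega_i\,(t_i(\nu)-p_i(\nu))$, we set

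$$\alpha_k(Y)=\max_{\nu,\ \omega\in\Omega}A(\nu,\omega),\qquad\lambda(Y)=\max_{\pi,\ \omega\in\Omega}\ \sum_i\omega_i\sqrt{\operatorname{Var}_\pi\sigma_i},$$

where $\pi$ ranges over the distributions on $Y$.

**Lemma 1** We have $\alpha_k(Y)>1$ and

$$\lambda(Y)\frac{k-1}{\sqrt k}\ \le\ \alpha_k(Y)\ \le\ 1+\lambda(Y)\sqrt{k-1}.$$

If $s$ is the asymmetry of $\operatorname{conv}(Y)$, then $\lambda(Y)\le\sqrt s$. Equality holds if all $\sigma_i$ take only the values $0$ and $1$ on $Y$.

**Proof** Choose $y,y'\in Y$ with $\sigma_1(y)=0$ and $\sigma_1(y')=1$. Let $z=(y',y,\dots,y)$ with probability $1/4$, and $z=(y,\dots,y)$ otherwise. Then $t_1=(k-1)/(2k)>1/(4k)=p_1$, so $\alpha_k(Y)>1$.

For $\nu=\pi^k$, we have $t_i^2=\frac{(k-1)^2}k\operatorname{Var}_\pi\sigma_i$. Together with $\sum_i\omega_ip_i\le1$, this gives the lower bound. For arbitrary $\nu$, let $\pi$ be the distribution of a uniformly chosen entry of $z$. The law of total variance gives $t_i^2\le(k-1)\operatorname{Var}_\pi\sigma_i$ and hence the upper bound.

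If $\pi$ has mean $x$, then $\operatorname{Var}_\pi\sigma_i\le\sigma_i(x)(1-\sigma_i(x))$, so (2) implies $\lambda(Y)\le\sqrt s$. By the minimax theorem, some $\omega\in\Omega$ has total weight $s+1$. As $\sigma_i(c)\ge1/(s+1)$ for all $i$, equality holds whenever $\omega_i>0$. If the slacks are binary and $\pi$ has mean $c$, each of these slacks has standard deviation $\sqrt s/(s+1)$. Thus $\lambda(Y)\ge\sqrt s$. □

## 3 Complexity Results

We first explain why the differential ratio is needed, and then prove the lower bound $\alpha_k(Y)$.

### 3.1 Inapproximability of the Objective Value

The following elementary observations show that (mEm) with $k=2$ is not in APX unless P = NP. This answers the question in [7] for both sign conventions used there.

**Theorem 1** For $X=\{0,1\}^n$, fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $|\mathrm{opt}_k|$ or $\mathrm{opt}_1-\mathrm{opt}_k$ within $n^{1-\varepsilon}$. For non-negative costs and $X=Y^N$, where $Y$ consists of the unit vectors in $\mathbb R^3$, it is NP-hard to decide whether $\mathrm{opt}_2=0$.

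**Proof** Take a graph without isolated vertices and use the scenarios of the coloring reduction in [7]: the vector $\xi_v$ is $-1$ at $v$, is $1$ at the neighbors of $v$, and vanishes elsewhere. Then $\mathrm{opt}_1=0$, and every scenario costs at least $-1$. For each $x$, the vertices $v$ with $\xi_v^\top x=-1$ form an independent set. Conversely, the incidence vector of an independent set $I$ together with the zero vector has value at most $-|I|$. Hence $|\mathrm{opt}_k|$ is within a factor $k$ of the independence number, and the first claim follows from [27].

For the second claim, take a 3-uniform hypergraph. Create one block per hyperedge, whose three options are its vertices. Scenario $v$ charges one unit whenever option $v$ is chosen. Then $\mathrm{opt}_2=0$ if and only if the vertices can be split into two classes neither of which contains a hyperedge. Deciding this is NP-complete [16]. □

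### 3.2 Hardness of Differential Approximation

An instance of Unique Games is a bipartite graph $(U\cup U',E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell:U\cup U'\to[R]$ satisfies $e=(u,u')$ if $\pi_e(\ell(u))=\ell(u')$.

The Unique Games Conjecture (UGC) of Khot [11] states the following. For every $\eta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies a fraction $1-\eta$ of the edges from instances where none satisfies more than a fraction $\eta$. A proof is given in the recent preprint [21]. We indicate which statements depend on it.

We also need the invariance principle of Mossel et al. [19]. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{k-1}$ be an orthonormal system on a finite probability space. For $h\in\{0,\dots,k-1\}^R$, let $\varphi_h=\bigotimes_r\varphi_{h_r}$, and let $|h|$ be the number of non-zero entries of $h$.

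**Lemma 2** ([19]) Fix two such systems $\varphi$ and $\psi$, as well as $D\in\mathbb N$ and $\delta>0$. There is a $\gamma>0$, independent of $R$, with the following property. If $(c_h)_{|h|\le D}$ satisfies $\sum_hc_h^2\le1$ and $\sum_{h:h_r\ne0}c_h^2\le\gamma$ for all $r$, then

$$\Big|\,\mathbb E\Big(\sum_hc_h\varphi_h\Big)^--\mathbb E\Big(\sum_hc_h\psi_h\Big)^-\Big|\le\delta .$$

The principle is stated in [19] for test functions with bounded third derivative. The form above follows by approximating $t\mapsto t^-$ uniformly by such functions.

Our reduction uses signed weights, as in [14,24], and the decoding argument of [12]. A threshold given by a geometric formula was obtained for kernel clustering in [13]. The specific idea here is to build, for each facet, a signed kernel that almost preserves the distribution of functions with small influences. It therefore almost preserves their non-negativity.

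**Theorem 2** Assume UGC, and fix $Y$, $K\ge k\ge2$ and a sufficiently small $\varepsilon>0$. For $X=Y^N$, it is NP-hard to distinguish

$$W-\mathrm{opt}_k\ge\alpha_k(Y)-\varepsilon\qquad\text{from}\qquad W-\mathrm{opt}_K\le1+\varepsilon .$$

In particular, $\tau_k^*\ge\alpha_k(Y)$ unless NP = RP.

**Proof** Write $\alpha=\alpha_k(Y)$. Choose rational $\nu$ and $\omega\in\Omega$ with $A(\nu,\omega)\ge\alpha-\varepsilon/2>1$. Randomly permuting the entries of $z$ changes neither $p_i$ nor $t_i$, so we may assume that $\nu$ is invariant under permutations. Discard all indices $i$ with $t_i=0$, and scale $\omega$ up until $\max_{y\in Y}\sum_i\omega_i\sigma_i(y)=1$. Neither step decreases $A$. Note that $\omega_i\le1$.

*The kernels.* For $b\in[k]$ and $z\in Y^k$, let

$$D_{ib}(z)=\sigma_i(z_b)-\sigma_i(\bar z),\qquad\kappa_i(b,z)=1-k\beta_iD_{ib}(z).$$

We choose rational $\beta_i$ such that $\rho_i:=\beta_ikt_i/(k-1)$ lies in $(0,1)$ and is so close to one that

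$$\sum_i\omega_i(p_i-\rho_it_i)<1-\alpha+\varepsilon . \tag{3}$$

Since $\sum_bD_{ib}=0$ and $\nu$ is invariant under permutations,

$$\mathbb ED_{ib}=0,\qquad\mathbb ED_{ib}^2=\frac{t_i^2}{k-1},\qquad\mathbb ED_{ib}D_{ib'}=-\frac{t_i^2}{(k-1)^2}\quad(b\ne b').$$

Equip $[k]$ with the uniform distribution and consider the operator $\varphi\mapsto\mathbb E_b[\varphi(b)\kappa_i(b,\cdot)]$. It maps $1$ to $1$. A function $\varphi$ of mean zero is mapped to $-\beta_i\sum_b\varphi(b)D_{ib}$, which has mean zero and squared norm

$$\beta_i^2\,\frac{k\,t_i^2}{(k-1)^2}\sum_b\varphi(b)^2=\rho_i^2\|\varphi\|^2 .$$

An orthonormal basis $1,\varphi_1,\dots,\varphi_{k-1}$ is thus mapped to $1,\rho_i\psi_1,\dots,\rho_i\psi_{k-1}$, where $\psi$ is an orthonormal system depending on $i$. The $R$-th tensor power $S_i$ of this operator acts on $F=\sum_h\hat F_h\varphi_h$ by

$$(S_iF)(z^1,\dots,z^R)=\mathbb E_{a\in[k]^R}\Big[F(a)\prod_r\kappa_i(a_r,z^r)\Big],\qquad S_iF=\sum_h\rho_i^{|h|}\hat F_h\psi_h .$$

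Let $\delta=\varepsilon/(4mK)$. Choose $D$ with $\rho_i^D\le\delta$ for all $i$, and let $\gamma$ satisfy Lemma 2 for all $i$. Put $\operatorname{Inf}_r(F)=\sum_{|h|\le D,\ h_r\ne0}\hat F_h^2$. We claim that every $F:[k]^R\to[0,1]$ satisfies

$$\mathbb E(S_iF)^-\le1,\qquad\text{and}\qquad\mathbb E(S_iF)^-\le3\delta\quad\text{if }\max_r\operatorname{Inf}_r(F)\le\gamma . \tag{4}$$

The first bound follows from $\|S_iF\|\le\|F\|$. For the second, observe that $\sum_h\rho_i^{|h|}\hat F_h\varphi_h$ is non-negative: it is the expectation of $F$ after resampling each coordinate with probability $1-\rho_i$. Truncating this function and $S_iF$ at degree $D$ changes each of them by at most $\delta$ in norm. Lemma 2 applies to the two truncations and gives (4).

*The instance.* Take an instance of Unique Games with $\eta\le\delta\gamma^2/(4mKD)$. We choose $\eta$ small enough that (3) also holds with $(1-\eta)\rho_i$ in place of $\rho_i$.

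Create a block $x_{u,z}\in Y$ for each $u\in U$ and $z=(z^1,\dots,z^R)\in(Y^k)^R$. Create a scenario $(u',i,a)$ for each $u'\in U'$, each index $i$, and each $a\in[k]^R$. Its cost at $x$ is

$$\frac{\omega_i}{|E|\,k^R}\sum_{e=(u,u')\in E}\ \mathbb E_{z\sim\nu^R}\Big[\sigma_i(x_{u,z})\prod_r\kappa_i(a_{\pi_e(r)},z^r)\Big].$$

The instance has polynomial size. Its costs are affine in $x$. Dropping their constant terms shifts all objective values by the same amount, so we may keep these terms in the analysis.

Consider solutions $x^1,\dots,x^K$ and an assignment of scenarios to them. Let $F_{u',i,b}(a)$ be one if $(u',i,a)$ is assigned to $x^b$, and zero otherwise. For an edge $e$, define $a^e$ by $a^e_{\pi_e(r)}=a_r$. For $u\in U$, let $F_{u,i,b}(a)$ be the average of $F_{u',i,b}(a^e)$ over the edges $e=(u,u')$ at $u$. The total cost is then

$$\mathbb E_u\sum_{i,b}\omega_i\,\mathbb E_z\big[(S_iF_{u,i,b})(z)\,\sigma_i(x^b_{u,z})\big], \tag{5}$$

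where $u$ is the endpoint in $U$ of a uniformly random edge. A single solution costs $\mathbb E_{u,z}\sum_i\omega_i\sigma_i(x_{u,z})$, so $W=1$.

*Completeness.* Suppose that $\ell$ satisfies a fraction $1-\eta$ of the edges. For $b\in[k]$, let $x^b_{u,z}$ be the $b$-th entry of $z^{\ell(u)}$. Assign $(u',i,a)$ to solution $a_{\ell(u')}$.

For $e=(u,u')$, put $r=\pi_e^{-1}(\ell(u'))$. The function $a\mapsto F_{u',i,b}(a^e)$ is the indicator of $a_r=b$, and $S_i$ maps it to $\frac1k-\beta_iD_{ib}(z^r)$. Apart from the factor $\omega_i$, the contribution of $e$ and $i$ to the average (5) is

$$\sum_b\mathbb E\Big[\Big(\frac1k-\beta_iD_{ib}(z^r)\Big)\,\sigma_i\big(z_b^{\ell(u)}\big)\Big].$$

If $e$ is satisfied, then $r=\ell(u)$, and this equals $p_i-\beta_i\sum_b\mathbb ED_{ib}^2=p_i-\rho_it_i$. Otherwise it equals $p_i$, by independence. Our choice of $\eta$ now gives $\mathrm{opt}_k\le1-\alpha+\varepsilon$.

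*Soundness.* Suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Call $u$ *bad* if $\operatorname{Inf}_r(F_{u,i,b})>\gamma$ for some $r,i,b$, and label each bad $u$ by such an $r$.

For each $u'$, list all $r$ with $\operatorname{Inf}_r(F_{u',i,b})\ge\gamma/2$ for some $i,b$. The influences of each function sum to at most $D$, so the list has at most $2mKD/\gamma$ entries. Label $u'$ by a random entry, and choose all remaining labels arbitrarily.

For a bad $u$ with its label $r$ and the corresponding $i,b$, convexity gives

$$\gamma<\operatorname{Inf}_r(F_{u,i,b})\le\mathbb E_{e=(u,u')}\operatorname{Inf}_{\pi_e(r)}(F_{u',i,b}).$$

As influences are at most one, $\pi_e(r)$ is listed at $u'$ for at least a fraction $\gamma/2$ of the edges at $u$. Therefore

$$\eta\ \ge\ \Pr(u\text{ is bad})\,\frac{\gamma^2}{4mKD},$$

and $\Pr(u\text{ is bad})\le\delta$. Since $\omega_i$ and $\sigma_i$ lie in $[0,1]$, it follows from (4) that (5) is at least $-mK(3\delta+\delta)=-\varepsilon$. This proves the first claim.

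Finally, suppose that an algorithm has ratio less than $\alpha$ with $K$ solutions. For small $\varepsilon$, it saves at least $1+2\varepsilon$ in expectation in the completeness case. By (4), its saving never exceeds $1+mK$, so it saves more than $1+\varepsilon$ with constant probability. This cannot happen in the soundness case. Hence NP = RP. □

**Remark 1** Let $Y$ consist of $q$ affinely independent points. The $\sigma_i$ are then the barycentric coordinates, so $s=q-1$ and $\lambda(Y)=\sqrt{q-1}$. The uniform distribution $\nu$ and $\omega=(1,\dots,1)$ give $A(\nu,\omega)=(k-1)\sqrt{(q-1)/k}$. With this choice, the reduction produces centered instances. Whenever this value exceeds one, it is therefore a lower bound even on centered instances.

## 4 Approximation Algorithm

The algorithm first assigns to every scenario a point of one ellipsoid contained in $P$. It then replaces this ellipsoid by $K$ solutions. Throughout this section, the linear description of $P$ is part of the input.

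### 4.1 Semidefinite Relaxations

Let $L$ be the linear space parallel to $\operatorname{aff}P$. For a linear map $T$ from a Hilbert space to $L$, put $|T|_i=\|T^*\nabla\sigma_i\|$. This is the largest change of $\sigma_i$ caused by adding $Ty$ with $\|y\|\le1$.

A *vector solution* consists of a point $x\in P$, unit vectors $y_1,\dots,y_l$ in a Euclidean space, and a linear map $T$ from this space to $L$. Its value is

$$\mathrm{val}=\sum_j\xi_j^\top(x+Ty_j).$$

We call it *inscribed* if $|T|_i\le\sigma_i(x)$ for all $i$, that is, if the ellipsoid $\{x+Ty\mid\|y\|\le1\}$ lies in $P$.

Both the value and the numbers $|T|_i^2$ are linear in $x$ and in the Gram matrix of the $y_j$ and the rows of $T$. Being inscribed is not a convex condition in these variables, so we solve a relaxation and then shrink the ellipsoid. We treat semidefinite programs as exactly solvable; the proof of Theorem 3 leaves room for the numerical error.

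**Lemma 3** One can compute in polynomial time an inscribed vector solution with

$$W-\mathrm{val}\ge(W-\mathrm{opt}_k)/\alpha,\qquad\text{where }\alpha=1+\sqrt{(k-1)s}.$$

If $X=Y^N$ with $Y$ and $k$ fixed, the same holds with $\alpha=\alpha_k(Y)$.

**Proof** Let $x_1,\dots,x_k$ be optimal, let $\bar x$ be their average, and let $x_{b(j)}$ be best in scenario $j$. With the unit vectors $e_b\in\mathbb R^k$, define

$$y_j=\sqrt{\tfrac k{k-1}}\,\big(e_{b(j)}-\tfrac1k\mathbf 1\big),\qquad T=\sqrt{\tfrac{k-1}k}\,\big(x_1-\bar x,\ \dots,\ x_k-\bar x\big).$$

Then $\|y_j\|=1$ and $\bar x+Ty_j=x_{b(j)}$, so this vector solution has value $\mathrm{opt}_k$. Moreover,

$$|T|_i^2=\frac{k-1}k\sum_b\big(\sigma_i(x_b)-\sigma_i(\bar x)\big)^2\le(k-1)\,\sigma_i(\bar x)(1-\sigma_i(\bar x)). \tag{6}$$

In the general case, we minimize the value subject to the convex constraints $|T|_i^2\le(k-1)\sigma_i(x)(1-\sigma_i(x))$. By (6), the optimum $(x,T,y)$ has value at most $\mathrm{opt}_k$. By (2), the point $w=x^\circ\in P$ satisfies

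$$|T|_i\le\sigma_i(x)+(\alpha-1)\,\sigma_i(w)\qquad\text{for all }i. \tag{7}$$

For $X=Y^N$, we instead introduce a distribution $\nu$ on $Y^k$ as a variable for each block. We require that this block of $x$ equal $\mathbb E\bar z$, and that $|T|_i^2\le t_i(\nu)^2$ for its slack functions. These constraints are linear. By the equation in (6), the optimal value is again at most $\mathrm{opt}_k$.

For each block, Definition 2 gives $\max_{\omega\in\Omega}\sum_i\omega_i(t_i-p_i)\le\alpha-1$. By linear programming duality, there are weights $\zeta_{y}\ge0$, $y\in Y$, with

$$\sum_{y\in Y}\zeta_y\,\sigma_i(y)\ge t_i-p_i\quad\text{for all }i,\qquad\sum_{y\in Y}\zeta_y\le\alpha-1 .$$

Increase the weights until they sum to $\alpha-1$, and let $\sum_y\zeta_yy/(\alpha-1)$ be this block of $w$. Then (7) holds again.

In both cases, replace $x$ by $(x+(\alpha-1)w)/\alpha$ and $T$ by $T/\alpha$. The result is inscribed by (7). Since $\mu^\top w\le W$, its value is at most $(\mathrm{opt}_k+(\alpha-1)W)/\alpha$. □

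To control the rounding error, we use a second semidefinite program,

$$\Phi=\max\Big\{\sum_j\xi_j^\top Ty_j\ \Big|\ \|y_j\|=1\text{ for all }j,\ |T|_i\le1\text{ for all }i\Big\}. \tag{8}$$

An optimal pair $(T,y)$ gives the inscribed vector solution $(c,-T/(s+1),y)$, which satisfies $W-\mathrm{val}\ge\Phi/(s+1)$.

### 4.2 Local Repair

The analysis of the rounding involves points that occasionally violate an inequality. To obtain ratios independent of the dimension, we must repair each violation without affecting the whole solution. We measure this by a componentwise variant of Hoffman's error bound [10].

**Definition 3** The polytope $P$ has *repair constant* $H\ge1$ if there is a non-negative $m\times m$ matrix $B$, with row sums at most $H$, such that for every $u\in\operatorname{aff}P$ some $x'\in P$ satisfies

$$|\sigma_i(x')-\sigma_i(u)|\le\sum_hB_{ih}\,\sigma_h(u)^-\qquad\text{for all }i.$$

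Given $a\in\mathbb R^m$, we call $\ell\ge0$ a vector of *reduced costs* if

$$a^\top\sigma(u)=\min_{x\in P}a^\top\sigma(x)+\ell^\top\sigma(u)\qquad\text{for all }u\in\operatorname{aff}P .$$

Such a vector exists by linear programming duality.

**Lemma 4** Let $J_1,\dots,J_m\subseteq[m]$ be sets such that each index belongs to at most $H$ of them. Suppose that every $a$ has reduced costs with $\ell_h\le\sum_{i\in J_h}|a_i|$ for all $h$. Then $P$ has repair constant $H$. In particular, $P$ always has repair constant $m$.

**Proof** Fix $u$ and let $r_i=\sum_{h:\,i\in J_h}\sigma_h(u)^-$. For every $a$,

$$\min_{x\in P}a^\top\sigma(x)-a^\top\sigma(u)=-\ell^\top\sigma(u)\le\sum_i|a_i|\,r_i .$$

Hence no hyperplane strictly separates $\sigma(P)$ from the box $\sigma(u)+\prod_i[-r_i,r_i]$, and the two sets intersect.

For the last claim, evaluate the equation defining $\ell$ at a point of $P$ with $\sigma_h=1$. As all slacks lie in $[0,1]$ on $P$, this gives $\ell_h\le\sum_i|a_i|$. We can thus take $J_h=[m]$. □

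### 4.3 Rounding

We partition the scenarios by the rule of Frieze and Jerrum [9].

**Ellipsoid Rounding**

1. Compute the inscribed vector solutions given by Lemma 3 and by (8).
2. Let $(x,T,y)$ be the one with the smaller value.
3. Draw independent standard Gaussian vectors $g_1,\dots,g_K$.
4. Put each scenario $j$ into the part $b(j)\in\arg\max_b\,g_b^\top y_j$.
5. Return the solutions induced by this partition.

Let $M_K$ be the expected maximum of $K$ independent standard normal variables. It is well known that $1/\sqrt\pi\le M_K\le\sqrt{2\ln K}$ for $K\ge2$, and that $M_K\sim\sqrt{2\ln K}$. As in truncation proofs of Grothendieck's inequality (see [1]), we bound the rounding error by viewing it as another vector solution.

**Theorem 3** Let $P$ have asymmetry $s$ and repair constant $H$, and let $\alpha$ be as in Lemma 3. For $K\ge2$, Ellipsoid Rounding runs in time polynomial in the input size and $K$. It has ratio $\Gamma\alpha$ with $K$ solutions, where

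$$\Gamma=\frac{\sqrt{2\ln K+4\ln\big(4(s+1)H\big)}}{M_K-1/4}.$$

In particular, $\Gamma\to1$ as $K\to\infty$ if $s$ and $H$ are bounded.

**Proof** The saving $G=W-\mathrm{val}$ of the chosen vector solution satisfies

$$G\ge(W-\mathrm{opt}_k)/\alpha,\qquad G\ge\Phi/(s+1).$$

Let $\theta$ be the numerator of $\Gamma$, so that $\theta\ge M_K$. Put $u_b=x+Tg_b/\theta$, and let $x_b'\in P$ be the lexicographically smallest repair of $u_b$ according to Definition 3. By (1), the expected cost of the output is at most

$$\sum_j\xi_j^\top\mathbb E\,u_{b(j)}\ +\ \sum_j\xi_j^\top\mathbb E\big[x'_{b(j)}-u_{b(j)}\big]. \tag{9}$$

The components of the $g_b$ orthogonal to $y_j$ are independent of $b(j)$. Hence $\mathbb Eg_{b(j)}=M_Ky_j$, and the first sum in (9) equals

$$\Big(1-\frac{M_K}\theta\Big)\mu^\top x+\frac{M_K}\theta\,\mathrm{val}\ \le\ W-\frac{M_K}\theta\,G .$$

For the second sum, consider the Hilbert space of random vectors $\phi\in\mathbb R^K$ with $\|\phi\|^2=\sum_b\mathbb E\phi_b^2<\infty$. It contains the unit vectors $\chi_j=e_{b(j)}$. Define a linear map to $L$ by

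$$T'\phi=\sum_b\mathbb E\big[\phi_b\,(x_b'-u_b)\big].$$

The second sum in (9) is $\sum_j\xi_j^\top T'\chi_j$. Restricting $T'$ to the span of the $\chi_j$ and using (8), we see that it is at most $\Phi\max_i|T'|_i$.

For each $h$ and $b$, we can write $\sigma_h(u_b)=\sigma_h(x)-|T|_hZ/\theta$ with a standard normal $Z$. Since $|T|_h\le\sigma_h(x)\le1$, we have $\sigma_h(u_b)^-\le(Z-\theta)^+/\theta$. Furthermore,

$$\mathbb E\big((Z-\theta)^+\big)^2=\frac1{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+\theta)^2/2}\,dt\le\frac12e^{-\theta^2/2}.$$

Now $|T'|_i$ is the norm of $(\sigma_i(x_b')-\sigma_i(u_b))_{b\in[K]}$. Definition 3 and the triangle inequality give

$$|T'|_i\le\sum_hB_{ih}\,\big\|(\sigma_h(u_b)^-)_b\big\|\le\frac H\theta\sqrt{\frac K2}\,e^{-\theta^2/4}=\frac1{4\sqrt2\,(s+1)\,\theta}.$$

The second sum in (9) is therefore at most $G/(4\sqrt2\,\theta)$. Altogether, the expected saving is at least $\big(M_K-\frac1{4\sqrt2}\big)G/\theta\ge G/\Gamma$.

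The difference between $\frac1{4\sqrt2}$ and $\frac14$ absorbs the numerical error. Polynomially many digits suffice, since $W-\mathrm{opt}_k$ is a rational number of polynomial size, and there is nothing to prove if it is zero. □

Taking $K=k$ and $H=m$, and recalling that $s+1\le m$, we obtain

**Corollary 1** If $P$ is given by $m$ inequalities and has asymmetry $s$, then Ellipsoid Rounding has ratio

$$O\Big(\sqrt{ks\,\big(1+\log m/\log k\big)}\Big)$$

with $k$ solutions. Here $k$ may be part of the input.

The proof does not use integrality of $P$. It therefore applies to extended formulations, with zero costs on the additional variables and with $s$ and $m$ referring to the extension.

## 5 Thresholds for Specific Underlying Problems

All upper bounds in this section are unconditional. The assumptions UGC and NP ≠ RP are needed only for the lower bounds.

### 5.1 Separable Problems

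**Theorem 4** Assume UGC and NP ≠ RP. For every fixed block $Y$ with $|Y|\ge2$, the class of feasible sets $Y^N$ satisfies

$$\tau_k^*=\alpha_k(Y)\quad\text{for all }k\ge2,\qquad\tau_k\sim\lambda(Y)\sqrt k\quad\text{as }k\to\infty .$$

**Proof** The asymmetry of $\operatorname{conv}(Y)^N$ equals that of $\operatorname{conv}(Y)$. Blocks can be repaired independently, so by Lemma 4 the number of facets of $\operatorname{conv}(Y)$ is a repair constant for all $N$. Letting $K\to\infty$ in Theorem 3 gives $\tau_k^*\le\alpha_k(Y)$, and Theorem 2 gives the reverse inequality. For $K=k$, we obtain $\alpha_k(Y)\le\tau_k\le(1+o(1))\,\alpha_k(Y)$. It remains to apply Lemma 1. □

**Example 1** Lemma 1 gives $\lambda(Y)=\sqrt s$ in the following cases, where $s$ is attained at the barycenter by symmetry.

- For Unconstrained Binary Optimization, $Y=\{0,1\}$ and $\lambda(Y)=1$.
- If each block selects $p$ out of $q$ items, with $1\le p\le q/2$, then $\lambda(Y)=\sqrt{(q-p)/p}$.
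- If each block is a $q\times q$ assignment problem, then $\lambda(Y)=\sqrt{q-1}$.

### 5.2 Shortest Path Problem

Let $X$ be the set of source–sink paths in an acyclic graph in which every edge lies on such a path. The *width* of the graph is the least number of these paths that cover all edges. The slack functions are $\sigma_e(x)=x_e$. Such a graph need not decompose into blocks of bounded size. Nevertheless, it admits local repairs.

**Lemma 5** If the width is at most $q$, then $s\le q-1$ and $P$ has repair constant $q^2$.

**Proof** The average of $q$ covering paths has all entries at least $1/q$, which gives $s\le q-1$. We will also use the following fact. If no edge enters a vertex set, then at most $q$ edges leave it, because each covering path leaves it at most once.

Number the vertices in topological order, and consider an edge $h=(v,w)$. Call a path starting in $v$ *free* if none of its vertices, except possibly the last, is reachable from $w$. The edge $h$ itself is a free path. Let $z_h$ be the largest end vertex of a free path, and let $J_h$ consist of the edges with tail in $\{v,\dots,z_h-1\}$. We verify the two conditions of Lemma 4.

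For edge costs $a$, let $d(\cdot)$ denote the distance to the sink. Then $\ell_h=a_h+d(w)-d(v)$ defines reduced costs. Follow a shortest path from $v$ to the sink until it first meets a vertex $z$ reachable from $w$. This initial part $Q$ is free, so $z\le z_h$. Let $Q'$ consist of $h$ and a path from $w$ to $z$. Then

$$d(v)=a(Q)+d(z),\qquad a_h+d(w)\le a(Q')+d(z).$$

Both $Q$ and $Q'$ are contained in $J_h$, so $\ell_h\le a(Q')-a(Q)\le\sum_{e\in J_h}|a_e|$.

Now fix an edge $e$ with tail $v_0$, and suppose that $e\in J_h$ for $h=(v,w)$. A free path from $v$ to $z_h$ uses one of the at most $q$ edges leaving $\{1,\dots,v_0\}$. Let $v'$ be the tail of that edge. It is reachable from $v$ but not from $w$. Thus $h$ leaves the set of vertices from which $v'$ is reachable. No edge enters this set, so there are at most $q$ choices of $h$ for each $v'$. Hence $e$ belongs to at most $q^2$ sets $J_h$. □

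**Theorem 5** Assume UGC and NP ≠ RP, and fix $q\ge2$. For shortest paths in acyclic graphs of width at most $q$,

$$(k-1)\sqrt{\frac{q-1}k}\ \le\ \tau_k^*\ \le\ 1+\sqrt{(k-1)(q-1)}\qquad\text{for all }k\ge2,$$

and $\tau_k\sim\sqrt{(q-1)k}$ as $k\to\infty$. This remains true for positive costs.

**Proof** The upper bounds follow from Theorem 3 and Lemma 5. For the lower bounds, connect $N$ bundles of $q$ parallel edges in series, subdividing the edges if a simple graph is desired. The width is $q$, and the paths correspond to $Y^N$ for a simplex $Y$ with $q$ vertices. Now apply Theorem 2, Lemma 1 and Remark 1. All paths have the same number of edges, so adding a constant to all costs changes no saving. □

### 5.3 Bipartite Matching Problem

Let $X$ be the set of all matchings, not necessarily perfect, in a bipartite graph.

**Theorem 6** Assume UGC and NP ≠ RP, and fix $\Delta\ge1$. For bipartite graphs of maximum degree at most $\Delta$, we have $\tau_k\sim\sqrt{\Delta k}$ as $k\to\infty$.

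**Proof** The slack functions are $\sigma_e(x)=x_e$ and $\sigma_v(x)=1-\sum_{e\ni v}x_e$. The point with all entries $1/(\Delta+1)$ shows that $s\le\Delta$. Given $u$, define the overload of a vertex $v$ as

$$o_v=\Big(\sum_{e\ni v}u_e^+-1\Big)^+\le\sigma_v(u)^-+\sum_{e\ni v}u_e^- .$$

For $e=\{v,w\}$, put $x_e'=(u_e^+-o_v-o_w)^+$. The sum of $x'$ over the edges at $v$ is either zero or at most $\sum_{e\ni v}u_e^+-o_v\le1$. Hence $x'\in P$.

Moreover, $|x_e'-u_e|\le u_e^-+o_v+o_w$, which is bounded by a sum of at most $2\Delta+3$ violations. So $P$ has repair constant $\Delta(2\Delta+3)$, and Theorem 3 gives the upper bound.

For the lower bound, take disjoint stars with $\Delta$ edges each. The matchings of one star form a simplex with $\Delta+1$ vertices, so Theorem 4 applies with $\lambda(Y)=\sqrt\Delta$. □

### 5.4 Spanning Tree Problem

For spanning trees, we obtain bounds but no sharp threshold.

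**Corollary 2** On a complete graph with vertex set $V$, the ratio $O\big(\sqrt{k|V|(1+\log|V|/\log k)}\big)$ is attainable with $k$ solutions. On general graphs, $\tau_k^*=\infty$ for every $k\ge2$, assuming UGC and NP ≠ RP.

**Proof** Martin's extended formulation [18] has variables $z^r_{vw}\ge0$ for every root $r$ and every arc $(v,w)$ with $v\ne r$. Its equations are $\sum_wz^r_{vw}=1$ for $v\neq r$ and $x_{vw}=z^r_{vw}+z^r_{wv}$, where $z^r_{rw}=0$. A feasible point is given by $z^r_{vr}=2/|V|$ and $z^r_{vw}=1/|V|$ for $w\ne r$. Thus $s+1\le|V|$ and $m\le|V|^3$, and Corollary 1 applies.

For the second claim, glue $N$ cycles of length $q$ together at one vertex. The spanning trees form $Y^N$ for a simplex $Y$ with $q$ vertices. By Theorem 2 and Lemma 1, $\tau_k^*\ge(k-1)\sqrt{(q-1)/k}$ for every $q$. □

## 6 Conclusion

Measured by the differential ratio, stochastic K-adaptability admits guarantees that do not depend on the number or the structure of the scenarios. For separable problems, acyclic graphs of fixed width, and bipartite graphs of fixed degree, the threshold grows like $\sqrt k$ under the stated complexity assumptions. Its leading constant is a geometric invariant of the feasible sets, and returning any constant number of additional solutions does not improve it.

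We have not determined $\tau_k$ exactly for fixed $k$; already the centered unconstrained case with $k=2$ involves the Grothendieck constant. We also do not know to what extent the logarithmic factor in Corollary 1 is necessary. Perfect matchings and spanning trees in graphs of bounded degree are natural cases to study next.
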